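# The compensatory property of multi-parameter regularization and its realization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-parameter Tikhonov regularization has been observed to perform like the best of the single-parameter methods it contains. We study when this compensatory property can be guaranteed for linear problems in Hilbert spaces with deterministic noise of known level. We give a necessary and sufficient condition, and one explicit parameter choice rule that realizes the property whenever any reconstruction method does. For elliptic differential penalties with smooth coefficients on a smooth domain, the property holds for all solutions and noise levels if the problem operator is smoothing of an exact finite order, as in numerical differentiation or tomography. No commutativity is needed. On the other hand, compensation between the identity and another penalty always forces a link condition. Hence no method achieves it for a severely ill-posed problem with a generic weighted gradient penalty, or for Shaw's equation with the first derivative. Finally, consider a Hilbert scale with the usual two-sided link condition and a penalty whose order exceeds the degree of ill-posedness. There the best pair of parameters can be matched if and only if $A^*A$ satisfies a link condition of twice the order.

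## 1. Introduction

For the standard Tikhonov method there are a posteriori rules that match, up to a constant factor, the best error bound available for the individual solution [11, 23]. Their analysis uses the fact that all competing methods are functions of one operator $A^*A$ and are ordered by one parameter. Both features are lost when one also has to decide between several penalizing operators.

Lu and Pereverzev [18] put all candidate penalties into one functional. In experiments with the identity and the first two derivatives, they found that the result was about as accurate as the best single-penalty solution, even when one penalty was badly suited to the problem. They called this the *compensatory property*, and proposed it as a remedy for penalties that are not tied to $A$ by a link condition. Their error bound does not explain the observation. It assumes a link condition for every penalty and covers only rates up to $\delta^{1/2}$.

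Further parameter choice strategies have been studied in [9, 10, 14, 19]. Naumova and Pereverzyev [21] justified compensation, in terms of convergence rates, for a modified scheme in which the solution is split into separately penalized components. Aggregation by the linear functional strategy [4, 17] approaches the best combination of given approximants, up to a remainder that depends on a source condition. For random noise there are oracle inequalities for the prediction error [2], and nearly minimax procedures for finite unions of convex sets [15]. We know of no result that decides whether the actual error of the best penalty can be matched when the penalties do not commute with $A^*A$. This is the question of the present paper.

In Section 2 we complete the multi-parameter discrepancy principle to a rule that needs no information about smoothness or link conditions. For an arbitrary family of linear methods, this rule matches the best member up to a constant as soon as any reconstruction method does. That happens exactly when every two members are dominated, with a uniform constant, by a third linear method.

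In Section 3 we evaluate this criterion in Hilbert scales. A lower link condition for $A$ and an upper one for $A^*A$ allow us to match the best choice of all parameters, with a constant independent of their number. Under the usual two-sided link condition, the condition on $A^*A$ is also necessary if the order of the penalty exceeds the degree of ill-posedness.

In Section 4 we prove the compensatory property for any finite set of smooth elliptic differential penalties, when $A$ is smoothing of an exact finite order (Assumption A3). In the presence of a boundary, the comparison has to be with the best *single* penalty. Already for numerical differentiation, no method can match the best pair of parameters.

In Section 5 we show that compensation cannot fully replace link conditions, because it implies one. If this condition fails, then every method loses an unbounded factor at all solutions outside a meagre set. This is the case for generic weighted gradient penalties whenever the singular values of $A$ decay faster than any power. It is also the case for Shaw's equation with the first derivative, one of the two test problems of [18].

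Some of the ideas have earlier counterparts. The two-point inequality in Theorem 2.2 is analogous to the null space property, which characterizes instance optimal decoders [3, 5], and our rule is related to the ideal decoders used there. Comparing two estimators through a third is the idea of Goldenshluger and Lepski [12], who rely on a commutativity assumption. Step 3 of the proof of Theorem 4.1 is a strong converse inequality in the sense of [6].

## 2. A stabilized multi-parameter discrepancy principle

Let $A:X\to Y$ be a bounded injective linear operator between nontrivial real Hilbert spaces. We want to recover $x^\dagger\in X$ from a known $\delta>0$ and data $y^\delta$ with $\|Ax^\dagger-y^\delta\|\le\delta$.

Let $B_0=I$, and let $B_1,\dots,B_l$ be closed operators from $X$ into Hilbert spaces whose domains have a dense intersection. We assume that for some $\gamma>0$
$$\|Ax\|^2+\|B_ix\|^2\ge\gamma^2\|x\|^2,\qquad x\in D(B_i),\quad i=0,\dots,l.\tag{2.1}$$
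For $\theta\in\Theta_{\rm all}:=[0,\infty)^{l+1}\setminus\{0\}$ the regularized solution $x_\theta^\delta$ minimizes
$$\|Ax-y^\delta\|^2+\sum_{i:\,\theta_i>0}\theta_i\|B_ix\|^2.\tag{2.2}$$
The single-parameter methods correspond to the set $\Theta_{\rm one}$ of vectors with exactly one nonzero entry.

More generally, we call a nonnegative self-adjoint operator $P$ a *penalty* if $A^*A+P$ has a bounded inverse. We put
$$R_P=(A^*A+P)^{-1}A^*,\qquad S_P=I-R_PA,\qquad r_P=\|R_P\|.$$
The sum in (2.2) is the quadratic form of a penalty $P_\theta$, and $x^\delta_\theta=R_\theta y^\delta$ with $R_\theta=R_{P_\theta}$.

**Lemma 2.1.** *Let $P$ be a penalty.*

(i) *$S_P(u+z)=z$ if and only if $u\in D(P)$ and $Pu=A^*Az$.*

(ii) *$\|Ag\|\le r_P(\|A^*Ag\|+\|Pg\|)$ for all $g\in D(P)$.*

(iii) *If $x=R_Py$, then $\|Ax\|^2+\|P^{1/2}x\|^2\le\|y\|^2$. In particular, $P\ge\beta I$ with $\beta>0$ implies $r_P\le\beta^{-1/2}$.*

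*Proof.* The equation in (i) means that $(A^*A+P)u=A^*A(u+z)$. Statement (ii) follows from $Ag=R_P^*(A^*A+P)g$. For (iii), note that $\|Ax\|^2+\|P^{1/2}x\|^2=\langle y,Ax\rangle$, which also gives $\|Ax\|\le\|y\|$. ∎

### 2.1. The rule and its optimality

In this subsection $\{R_\theta\}_{\theta\in\Theta}$ is any nonempty family of bounded linear operators from $Y$ to $X$. We write $S_\theta=I-R_\theta A$, $r_\theta=\|R_\theta\|$ and $x_\theta^\delta=R_\theta y^\delta$. The accuracy of one member and of the best member at a solution $x$ are
$$e_\theta(x,\delta)=\sup_{\|y-Ax\|\le\delta}\|R_\theta y-x\|,\qquad e_\Theta(x,\delta)=\inf_{\theta\in\Theta}e_\theta(x,\delta).$$
Since the set of admissible noise vectors is symmetric,
$$\max\{\|S_\theta x\|,\delta r_\theta\}\le e_\theta(x,\delta)\le\|S_\theta x\|+\delta r_\theta.\tag{2.3}$$

A *method* is an arbitrary map $\mathcal M:Y\times(0,\infty)\to X$. We call $\Theta$ *attainable* if there are a method $\mathcal M$ and a constant $K$ such that
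$$\|\mathcal M(y,\delta)-x\|\le K\,e_\Theta(x,\delta)\quad\text{whenever }x\in X,\ \delta>0,\ \|y-Ax\|\le\delta.\tag{2.4}$$
Such a method inherits every a priori error bound of every member of the family, under any source condition. By the **compensatory property** we mean (2.4) for $\Theta=\Theta_{\rm one}$. Attainability of $\Theta_{\rm all}$ is a stronger requirement.

Let $F=\{x:\|Ax-y^\delta\|\le\delta\}$. This set is closed and convex and contains $x^\dagger$. Our rule selects any $\hat\theta\in\Theta$ with
$$\psi(\hat\theta)\le2\inf_{\theta\in\Theta}\psi(\theta),\qquad\text{where}\quad\psi(\theta)=\operatorname{dist}(x^\delta_\theta,F)+2\delta r_\theta.\tag{2.5}$$
The first term of $\psi$ vanishes when $\|Ax_\theta^\delta-y^\delta\|=\delta$. Among the many parameters that satisfy this discrepancy equation, $\psi$ therefore prefers the most stable ones.

If $\inf r_\theta=0$, we add the zero operator to the family. By a limit argument this changes neither $e_\Theta$ nor the constant $\kappa$ below. With this convention $\hat\theta$ always exists. Indeed, $\inf\psi=0$ implies $0\in F$, and then $\psi$ vanishes at the zero operator.

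Let $\kappa=\kappa(\Theta)\in(0,\infty]$ be the least constant such that
$$\|x-x'\|\le\kappa\big(\|S_\theta x\|+\|S_\eta x'\|+\max\{r_\theta,r_\eta\}\,\|A(x-x')\|\big)\tag{2.6}$$
for all $x,x'\in X$ and $\theta,\eta\in\Theta$.

**Theorem 2.2.** *The following statements are equivalent.*

(i) *$\Theta$ is attainable by some method.*

(ii) *$\Theta$ is attainable by the rule (2.5).*

(iii) *$\kappa<\infty$.*

(iv) *There is a constant $C$ such that for all $\theta,\eta\in\Theta$ some linear operator $R:Y\to X$ satisfies*
$$\|R\|\le C\max\{r_\theta,r_\eta\},\qquad\|x-RAx\|\le C\min\{\|S_\theta x\|,\|S_\eta x\|\}\quad(x\in X).$$

*Moreover, every method in (2.4) has $K\ge\kappa$, while the rule (2.5) satisfies*
$$\|x^\delta_{\hat\theta}-x^\dagger\|\le(13\kappa+6)\,e_\Theta(x^\dagger,\delta).\tag{2.7}$$

*Proof.* Assume (2.4). For $x\ne x'$ take $y=A(x+x')/2$ and $\delta=\|A(x-x')\|/2$. Applying (2.4) to both elements and using (2.3), we get
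$$\|x-x'\|\le K\big(\|S_\theta x\|+\|S_\eta x'\|+\delta(r_\theta+r_\eta)\big).$$
Thus $\kappa\le K$.

Next we prove (2.7). Put $e=e_\Theta(x^\dagger,\delta)$. Since $x^\dagger\in F$, (2.3) gives $\psi(\theta)\le3e_\theta(x^\dagger,\delta)$ for every $\theta$. Hence $\psi(\hat\theta)\le6e$. Let $x'$ be the point of $F$ nearest to $x^\delta_{\hat\theta}$. From $S_{\hat\theta}x'=x'-x^\delta_{\hat\theta}+R_{\hat\theta}(y^\delta-Ax')$ we obtain
$$\|x^\delta_{\hat\theta}-x'\|\le6e,\qquad\|S_{\hat\theta}x'\|+\delta r_{\hat\theta}\le6e,\qquad2\delta r_{\hat\theta}\le6e.\tag{2.8}$$
As $\|A(x^\dagger-x')\|\le2\delta$, inequality (2.6) yields
$$\|x^\dagger-x'\|\le\kappa\big(e_\theta(x^\dagger,\delta)+6e+\max\{2e_\theta(x^\dagger,\delta),6e\}\big).$$
Taking the infimum over $\theta$ gives $\|x^\dagger-x'\|\le13\kappa e$. This proves (2.7) and the equivalence of (i)–(iii).

Statement (iv) implies $\kappa\le C$, because
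$$x-x'=(I-RA)x-(I-RA)x'+RA(x-x').$$
For the converse we use the factorization argument of Douglas [7]. Let $r=\max\{r_\theta,r_\eta\}$. By (2.6), the correspondence
$$\big(S_\theta x,\ S_\eta x',\ rA(x-x')\big)\mapsto x-x'$$
is a well-defined linear map of norm at most $\sqrt3\kappa$ on a subspace of $X\oplus X\oplus Y$. Extend it to the whole space with the same norm, and write the extension as $(L_1,L_2,L_3)$. With $R=rL_3$ we have
$$x-x'=L_1S_\theta x+L_2S_\eta x'+RA(x-x').$$
Setting first $x'=0$ and then $x=0$ gives $I-RA=L_1S_\theta=-L_2S_\eta$. This is (iv) with $C=\sqrt3\kappa$. ∎

**Remark 2.3.** The rule retains an optimality property when $\kappa=\infty$. By (2.8), the element $x'$ is compatible with the same data as $x^\dagger$ and satisfies $e_\Theta(x',\delta)\le6e$. If the error of the rule exceeds $6e+2\varepsilon$, then $\|x^\dagger-x'\|>2\varepsilon$. Every method then has an error larger than $\varepsilon$ at $x^\dagger$ or at $x'$.

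### 2.2. Numerical realization

Passing to a subset of $\Theta$ does not increase $\kappa$. The rule can therefore be run on a finite grid, where it matches the best grid point. If $\operatorname{dist}(y^\delta,\mathcal R(A))<\delta$, the distance to $F$ is given by the classical discrepancy principle for the residual equation, and we obtain the following procedure.

**Algorithm 1.** Input: $A$, $\{B_i\}$, $y^\delta$, $\delta$ and a finite grid $\Theta$.

1. For each $\theta\in\Theta$ compute $x^\delta_\theta$, $r_\theta$ and $b=y^\delta-Ax^\delta_\theta$.
2. If $\|b\|\le\delta$, set $h=0$. Otherwise set $h=(\lambda I+A^*A)^{-1}A^*b$, with $\lambda>0$ determined by $\|Ah-b\|=\delta$.
3. Return the $x^\delta_\theta$ with the smallest value of $\|h\|+2\delta r_\theta$.

## 3. Multi-parameter regularization in Hilbert scales

Let $B$ be a self-adjoint strictly positive operator in $X$, and let $\Pi_N$ be its spectral projector for $[N,\infty)$. Fix $a>0$.

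**Assumption A1.** There is $m>0$ such that $m\|B^{-a}x\|\le\|Ax\|$ for all $x\in X$.

**Assumption A2.** There is $M>0$ such that $\|\Pi_NA^*A\|\le MN^{-2a}$ for all $N>0$.

Assumption A1 is the link condition of [18]. Assumption A2 holds, for example, if $B^{2a}A^*A$ is bounded. Neither requires $A^*A$ to commute with $B$.

**Theorem 3.1.** (a) *Under Assumptions A1 and A2, the family of all $R_P$, where $P$ is a penalty commuting with the projectors $\Pi_N$, is attainable, and*
$$\kappa\le\max\{3,\,4M/m^2\}.$$
*In particular, this bound holds for $\Theta_{\rm all}$ when $B_i=B^{s_i}$, for any $l$ and any $s_i\ge0$.*

(b) *Assume the two-sided link condition $m\|B^{-a}x\|\le\|Ax\|\le M_0\|B^{-a}x\|$. Let $l=1$ and $B_1=B^s$ with $s>a$. Then $\Theta_{\rm all}$ is attainable if and only if Assumption A2 holds.*

*Proof.* (a) Write $E_\rho=\Pi_{\rho^{-1/a}}$, so that $\|E_\rho A^*A\|=\|A^*AE_\rho\|\le M\rho^2$. For two penalties $P,P'$ of the family put
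$$r=\max\{r_P,r_{P'}\},\qquad\sigma=\frac{m}{4Mr}.$$
Let $z=S_Px$ and $u=x-z$, so that $Pu=A^*Az$. For $0<\rho\le\sigma$ consider $g=(E_\rho-E_{\rho/2})u$. Then $g\in D(P)$ and $\|Pg\|\le M\rho^2\|z\|$. By Assumption A1 and Lemma 2.1(ii),
$$\frac{m\rho}2\|g\|\le\|Ag\|\le rM\rho^2\big(\|g\|+\|z\|\big)\le\frac{m\rho}4\Big(\|g\|+\frac\rho\sigma\|z\|\Big).$$
Hence $\|g\|\le(\rho/\sigma)\|z\|$. Summing over $\rho=2^{-j}\sigma$, $j\ge0$, gives $\|E_\sigma u\|\le2\|z\|$, and so $\|E_\sigma x\|\le3\|S_Px\|$. The same holds for $P'$. For $h=x-x'$ we conclude that
$$\|h\|\le\|E_\sigma h\|+\sigma^{-1}\|B^{-a}h\|\le3\|S_Px\|+3\|S_{P'}x'\|+\frac{4M}{m^2}\,r\|Ah\|.$$

(b) Only necessity remains to be proved. Let $\kappa<\infty$, $\|z\|\le1$ and $v=A^*Az$. For $n,\beta>0$, $L\ge1$ and $N=Ln$, put
$$P=\beta(I+N^{-2s}B^{2s}),\qquad Q=I-(I+N^{-2s}B^{2s})^{-1}.$$
Lemma 2.1(i) shows that
$$S_{\beta I}(v+\beta z)=\beta z,\qquad S_P(v-Qv+\beta z)=\beta z.$$
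We apply (2.6) with the penalties $\beta I$ and $P$ to
$$x=v+\beta z-(I-\Pi_n)Qv,\qquad x'=v-Qv+\beta z.$$
Here $h=x-x'=\Pi_nQv$, so $\|Ah\|\le M_0n^{-a}\|h\|$. Using $\|S_{\beta I}\|\le1$ and Lemma 2.1(iii), we get
$$\|h\|\le\kappa\big(2\beta+\|(I-\Pi_n)Qv\|+\beta^{-1/2}M_0n^{-a}\|h\|\big).$$
The choice $\beta=(2\kappa M_0)^2n^{-2a}$ allows us to absorb the last term. Since $\|h\|\ge\frac12\|\Pi_Nv\|$, it follows that
$$\|\Pi_{Ln}v\|\le C\big(n^{-2a}+\|(I-\Pi_n)Qv\|\big),\tag{3.1}$$
with $C$ independent of $n$, $L$ and $z$.

The function $H(n)=\sup_{0<\lambda\le n}\lambda^{2a}\|\Pi_\lambda v\|$ is finite and nondecreasing. Because $s>a$,
$$\|(I-\Pi_n)Qv\|\le\sum_{j\ge0}\Big(\frac{2^{-j}n}{N}\Big)^{2s}\|\Pi_{2^{-j-1}n}v\|\le CL^{-2s}n^{-2a}H(n).$$
Inserting this in (3.1) and taking suprema, we obtain
$$H(n)\le H(Ln)\le CL^{2a}+CL^{2a-2s}H(n).$$
Fix $L$ with $CL^{2a-2s}\le\frac12$. Then $H(n)\le2CL^{2a}$ for all $n$ and all $\|z\|\le1$, which is Assumption A2. ∎

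**Remark 3.2.** The two-sided link condition is the standard hypothesis for a single penalty [20]. It does not suffice for attaining $\Theta_{\rm all}$. In $\ell^2$ take $B=\operatorname{diag}(1,2,\dots)$ and $A=(I+w\otimes w)^{1/2}B^{-a}$, where $w_j=j^{-1/2-\varepsilon}$ and $0<\varepsilon<a$. The two-sided condition holds. However, $A^*A$ maps the first basis vector to an element whose tail beyond $N$ has norm of exact order $N^{-a-\varepsilon}$, so Assumption A2 fails.

**Remark 3.3.** For any $A$ we may take $B=(A^*A)^{-1/2}$ and $a=m=M=1$. Thus, for penalties commuting with $A^*A$, the rule (2.5) satisfies (2.4) with $K=58$, whatever the degree of ill-posedness.

## 4. Differential penalties in finitely smoothing problems

Differential penalties with variable coefficients, or with natural boundary conditions, need not commute with each other or belong to one Hilbert scale. We now treat this case.

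Let $\Omega$ be a bounded domain in $\mathbb R^d$ with $C^\infty$ boundary, or the torus $(\mathbb R/2\pi\mathbb Z)^d$. Let $X=L^2(\Omega)$, and let $\|\cdot\|_p$ be the norm of $H^p(\Omega)$. For a domain and any real $p$, this is the space of restrictions of elements of $H^p(\mathbb R^d)$, with the quotient norm.

**Assumption A3.** There are $a,m,M>0$ such that
$$m\|x\|_{-a}\le\|Ax\|,\qquad\|A^*Ax\|_{2a}\le M\|x\|\qquad\text{for all }x\in X.$$

This assumption does not involve the penalties. It holds for:

- $j$-fold integration on an interval, with $a=j$;
- the inverse of the Dirichlet Laplacian, with $a=2$;
- the Radon transform on $L^2(\Omega)$, $d\ge2$, with $a=(d-1)/2$, since $A^*A$ is a multiple of $(-\Delta)^{-a}$ restricted to $\Omega$;
- injective elliptic pseudodifferential operators of order $-a$ on the torus.

We call $B$ *elliptic of order* $s\in\{1,2,\dots\}$ if it has the following form. It is a finite vector of differential operators of order at most $s$ with coefficients in $C^\infty(\overline\Omega)$. Its domain is $H^s(\Omega)$ or $H^s_0(\Omega)$, and on this domain $\|x\|_s\le C(\|Bx\|+\|x\|)$. Condition (2.1) then follows from the injectivity of $A$ and the compactness of the embedding $H^s\subset L^2$.

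We use the classical regularity theorem for coercive variational problems [1, 22]. It states that if $u\in D(B^*B)$ and $B^*Bu\in H^p$ for an integer $p\ge0$, then $u\in H^{p+2s}$ and $\|u\|_{p+2s}\le C(\|B^*Bu\|_p+\|u\|)$. Consequently, $\ker B$ is a finite-dimensional subspace of $C^\infty(\overline\Omega)$. By interpolation, the Moore–Penrose inverse
$$(B^*B)^\dagger:H^p\to H^{p+2s}\quad\text{is bounded for every real }p\ge0.\tag{4.1}$$

**Theorem 4.1.** *Let Assumption A3 hold, and let $B_1,\dots,B_l$ be elliptic of orders $s_1,\dots,s_l$.*

(a) *The rule (2.5) with $\Theta=\Theta_{\rm one}$ has the compensatory property. That is, there is $K$ such that*
$$\|x^\delta_{\hat\theta}-x^\dagger\|\le K\min_{0\le i\le l}\ \inf_{\alpha>0}\ \sup_{\|y-Ax^\dagger\|\le\delta}\big\|(A^*A+\alpha B_i^*B_i)^{-1}A^*y-x^\dagger\big\|$$
*for all $x^\dagger\in L^2(\Omega)$, all $\delta>0$ and all $y^\delta$ with $\|Ax^\dagger-y^\delta\|\le\delta$.*

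(b) *If $\Omega$ is the torus and all $B_i$ are injective, then $\Theta_{\rm all}$ is attainable as well.*

*Proof.* Let $\Theta=\Theta_{\rm one}$ in case (a) and $\Theta=\Theta_{\rm all}$ in case (b). By Theorem 2.2 it suffices to verify (2.6). The positive constants $c,C$ below depend only on $A$, $\Omega$ and the $B_i$.

Put $s_0=0$, and fix an integer $k\ge2a+2\max_is_i$. Let $\mathcal N$ be the sum of the kernels of the $B_i$. We compare all methods through the seminorms
$$\omega(x,t)=\inf\big\{\|x-g-n\|+t^k\|g\|_k:\ g\in H^k,\ n\in\mathcal N\big\},\qquad0<t\le1,$$
which are nondecreasing in $t$.

For a domain there is a linear extension operator that is bounded from $H^p(\Omega)$ to $H^p(\mathbb R^d)$ for all real $p$ [24]. Split the Fourier transform of the extension at frequency $1/t$; on the torus, split the Fourier series. This gives
$$\omega(x,t)\le Ct^p\|x-n\|_p\qquad(0\le p\le k,\ n\in\mathcal N),\tag{4.2}$$
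$$\|h\|\le C\big(t^{-a}\|h\|_{-a}+\|h-g\|+t^k\|g\|_k\big)\qquad(g\in H^k).\tag{4.3}$$

*Step 1: a stability estimate.* Apply (4.3) with $g+n$ in place of $g$. Since $\mathcal N$ is finite-dimensional,
$$\|n\|_k\le C\|n\|\le C\big(\|h\|+\|h-g-n\|+\|g\|_k\big).$$
For small $t$ the resulting term $Ct^k\|h\|$ can be absorbed. By Assumption A3, there is thus $t_0\in(0,1]$ such that
$$\|h\|\le C\big(t^{-a}\|Ah\|+\omega(h,t)\big),\qquad h\in X,\quad0<t\le t_0.\tag{4.4}$$

*Step 2: regularity, uniformly in the parameters.* We claim that if $\theta\in\Theta$, $\theta_i>0$ and $P_\theta u\in H^{2a}$, then
$$\theta_i\|u-n\|_{2a+2s_i}\le C\|P_\theta u\|_{2a}\quad\text{for some }n\in\mathcal N.\tag{4.5}$$
In case (a) this is trivial for $i=0$ and follows from (4.1) for $i\ge1$.

In case (b) write $P_i=B_i^*B_i$. The operator $P_j(I-\Delta)^{2a}P_i$ has order $2(2a+s_i+s_j)$ and a positive principal symbol. Gårding's inequality [25] therefore gives, for smooth $u$,
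$$\langle P_iu,P_ju\rangle_{H^{2a}}\ge c\|u\|^2_{2a+s_i+s_j}-C\|u\|^2.$$
Multiplying by $\theta_i\theta_j$ and summing, we get
$$\|P_\theta u\|_{2a}^2\ge c\sum_i\theta_i^2\|u\|_{2a+2s_i}^2-C\Big(\sum_i\theta_i\Big)^2\|u\|^2.$$
Each $P_i$ is strictly positive, so $(\sum_i\theta_i)\|u\|\le C\|P_\theta u\|$. This proves (4.5) with $n=0$ for smooth $u$. The general case follows from (4.1) for the fixed operator $P_\theta$ and the density of smooth functions.

*Step 3: the bias controls $\omega$.* Define
$$t_\theta=\min\Big\{t_0,\ \max_i\theta_i^{1/(2a+2s_i)}\Big\},$$
and let $i$ be an index at which the maximum is taken. Then $t_\theta^{2a+2s_i}\le\theta_i$. For $z=S_\theta x$ and $u=x-z$ we have $P_\theta u=A^*Az$. By (4.2), (4.5) and Assumption A3,
$$\omega(x,t_\theta)\le\|z\|+C\theta_i\|u-n\|_{2a+2s_i}\le C\|S_\theta x\|.\tag{4.6}$$

*Step 4: a lower bound for $r_\theta$.* Suppose that $t=t_\theta<t_0$, so that $\theta_i\le t^{2a+2s_i}$ for all $i$. For a domain, take $g(\xi)=\chi(\xi)\cos(\xi_1/t)$ with a fixed nonzero $\chi\in C_c^\infty(\Omega)$. On the torus, take $g(\xi)=\cos(\lceil1/t\rceil\xi_1)$.

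Then $g\in D(P_\theta)$ and $\|g\|\ge c$. For every real $p$, the norm of $g$ in $H^p(\mathbb R^d)$, or in $H^p$ of the torus, is at most $C_pt^{-p}$. By duality,
$$|\langle f,g\rangle|\le C_pt^p\|f\|_p,\qquad f\in H^p(\Omega).$$
With $f=g$ and $p=-a$, Assumption A3 gives $\|Ag\|\ge ct^a$. With $f=A^*Az$ for arbitrary $z$ and $p=2a$, it gives $\|A^*Ag\|\le Ct^{2a}$. Also,
$$\|P_\theta g\|\le C\sum_i\theta_it^{-2s_i}\le Ct^{2a}.$$
Lemma 2.1(ii) now shows that
$$t_\theta^{-a}\le Cr_\theta\qquad\text{if }t_\theta<t_0.\tag{4.7}$$

*Step 5: conclusion.* Let $\theta,\eta\in\Theta$, $r=\max\{r_\theta,r_\eta\}$ and $t=\min\{t_\theta,t_\eta\}$. If $r\|A\|\le\frac12$, then $\|x\|\le2\|S_\theta x\|$ and $\|x'\|\le2\|S_\eta x'\|$, so (2.6) holds with the constant $2$.

Otherwise $t^{-a}\le Cr$. This follows from (4.7) if $t<t_0$, and from $r>1/(2\|A\|)$ if $t=t_0$. By (4.4) and (4.6),
$$\begin{aligned}\|x-x'\|&\le C\big(r\|A(x-x')\|+\omega(x,t_\theta)+\omega(x',t_\eta)\big)\\&\le C\big(r\|A(x-x')\|+\|S_\theta x\|+\|S_\eta x'\|\big).\qquad∎\end{aligned}$$

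**Remark 4.2.** In case (a) the rule returns a single-penalty solution. Since $\psi(\hat\theta)\le6e_{\Theta_{\rm one}}(x^\dagger,\delta)$, every multi-parameter solution within the computable distance $\psi(\hat\theta)$ of it satisfies the same bound with $K+6$ in place of $K$.

Part (b) does not extend to intervals. A second, much smaller parameter can reproduce a boundary layer that is invisible in the data.

**Proposition 4.3.** *Let $Ax(\xi)=\int_0^\xi x$ in $L^2(0,1)$, $l=1$, and $B_1=d/d\xi$ on $H^1(0,1)$. For every small $\delta$ there are two solutions, bounded uniformly in $\delta$, at which $e_{\Theta_{\rm all}}\le3\delta^{2/3}$, while every method has a worst-case error of at least $c\,\delta^{3/5}$ at one of them.*

*Proof.* Let $\varepsilon=\delta^{2/5}$ and $\beta=\delta^{2/3}\ge\varepsilon^2$. Put
$$v=A^*A1=\frac{1-\xi^2}2,\qquad\ell(\xi)=\varepsilon\,\frac{\cosh(\xi/\varepsilon)}{\sinh(1/\varepsilon)}.$$
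The function $u=v-\varepsilon^2+\ell$ satisfies $u-\varepsilon^2u''=v$ and $u'(0)=u'(1)=0$. Hence $Pu=A^*A\beta$ for $P=\beta(I+\varepsilon^2B_1^*B_1)$.

Take $x_1=u+\beta$ and $x_2=v+\beta-\varepsilon^2$. By Lemma 2.1(i), $\|S_Px_1\|=\beta$ and $\|S_{\beta I}x_2\|\le\beta+\varepsilon^2$. By (2.3) and Lemma 2.1(iii), $e_{\Theta_{\rm all}}\le2\beta+\delta\beta^{-1/2}=3\delta^{2/3}$ at both points.

On the other hand, $x_1-x_2=\ell$, $\|A\ell\|\le\varepsilon^{5/2}=\delta$, and $\|\ell\|\ge c\,\varepsilon^{3/2}=c\,\delta^{3/5}$. The data $y=Ax_1$ are compatible with both solutions, so every method errs by at least $\|\ell\|/2$ at one of them. ∎

The penalty $P$ in this proof also belongs to the family generated by $I$ and the injective operator $x\mapsto(x,x')$. The obstruction is therefore not the kernel of $B_1$.

## 5. Compensation and link conditions

We return to the general setting of Section 2 and ask for much less than (2.4). The constant may now depend on the solution, and only $\delta\to0$ is considered. Moreover, the single-parameter competitors may be tuned by the discrepancy principle, as they are in the experiments of [18].

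Fix $c_*>1$. We use the discrepancy principle in its constrained form: $\tilde x$ minimizes $\|B_i\tilde x\|$ subject to $\|A\tilde x-y\|\le c_*\delta$. Let $d_i(x,\delta)$ be the supremum of $\|\tilde x-x\|$ over all such minimizers and all $y$ with $\|y-Ax\|\le\delta$. Put
$$E(x,\delta)=\max\Big\{e_{\Theta_{\rm one}}(x,\delta),\ \min_id_i(x,\delta)\Big\}.$$
We say that a method $\mathcal M$ *compensates at* $x$ if
$$\sup_{\|y-Ax\|\le\delta}\|\mathcal M(y,\delta)-x\|=O\big(E(x,\delta)\big)\qquad\text{as }\delta\to0.\tag{5.1}$$
A method with the compensatory property compensates at every $x$.

### 5.1. A necessary link condition

We first record the classical $O(\sqrt\delta)$ estimate (see [8]) in a local form.

**Lemma 5.1.** *There is $C_0$ with the following property. If $B_i^*B_iu=A^*w$ for some $i$, and $\delta>0$, then*
$$E(x,\delta)\le C_0\big(\sqrt{\delta\|w\|}+\delta\big)$$
*for all $x$ in a neighbourhood of $u$, which may depend on $\delta$ and $w$.*

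*Proof.* Let $\alpha=\delta/(\delta+\|w\|)\le1$ and $P=\alpha B_i^*B_i$. Then $S_Pu=\alpha R_Pw$. By (2.1) and Lemma 2.1(iii), $r_P\le1/(\gamma\sqrt\alpha)$. Thus
$$\|S_Pu\|+\delta r_P\le2\gamma^{-1}\sqrt{\delta(\delta+\|w\|)}.$$
The bound for $e_{\Theta_{\rm one}}$ near $u$ follows from (2.3) and the continuity of $S_P$.

Now let $\|x-u\|\le\delta$, $\|A(x-u)\|\le(c_*-1)\delta$ and $\|y-Ax\|\le\delta$. Then $u$ satisfies the constraint defining $\tilde x$. Hence $\|B_i\tilde x\|\le\|B_iu\|$ and $\|A(\tilde x-u)\|\le2c_*\delta$. It follows that
$$\|B_i(\tilde x-u)\|^2\le2\langle B_iu,B_i(u-\tilde x)\rangle=2\langle w,A(u-\tilde x)\rangle\le4c_*\delta\|w\|.$$
Condition (2.1) gives the bound for $d_i$. ∎

Let $B$ be one of the operators $B_1,\dots,B_l$, and define
$$U_B=\{u\in D(B^*B):B^*Bu\in\mathcal R(A^*)\},\qquad\mathcal H=\bigcup_{\mu>0}\mathcal R\big((A^*A)^\mu\big).$$
The subspace $U_B$ equals the range of $R_{B^*B}$, so it consists of all solutions that the penalty $B$ can produce. It is dense in $X$, because $R_{B^*B}^*$ is injective.

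The subspace $\mathcal H$ consists of the elements that satisfy some Hölder source condition. It is the union of the sets
$$\mathcal H_j=\{(A^*A)^{1/j}v:\|v\|\le j\},\qquad j=1,2,\dots$$
These sets are convex, symmetric and weakly compact, hence closed.

**Theorem 5.2.** *Suppose that some method compensates at all points of a non-meagre subset of $X$. Then $U_B\subset\mathcal R((A^*A)^\mu)$ for some $\mu>0$. Equivalently, $A$ and $B$ satisfy the link condition*
$$\|A(A^*A+B^*B)^{-1}x\|\le C\|(A^*A)^\mu x\|,\qquad x\in X.\tag{5.2}$$

*Proof.* Let $T_n$ be the set of those $x$ for which the left-hand side of (5.1) is at most $nE(x,\delta)$ for all $\delta\le1/n$. By assumption, the closure of some $T_n$ contains an open ball $V$.

Suppose that $u\in V$ and $B_i^*B_iu=A^*w$ for some $i$. Approximating $u$ by elements of $T_n$ and using Lemma 5.1, we obtain
$$\|\mathcal M(y,\delta)-u\|\le nC_0\big(\sqrt{\delta\|w\|}+\delta\big)\quad\text{whenever }\|y-Au\|<\delta\le1/n.\tag{5.3}$$

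Fix a nonzero $u\in V\cap U_B$, with $B^*Bu=A^*w$. Let $\nu$ be the spectral measure of $|A|=(A^*A)^{1/2}$ at $u$. It has no mass at $0$, since $A$ is injective. Define
$$\tau(\sigma)^2=\nu\big((0,\sigma]\big),\qquad J(\sigma)=\int_{(\sigma,\infty)}\lambda^{-2}\,d\nu(\lambda),\qquad u_\sigma=\mathbf 1_{(\sigma,\infty)}(|A|)\,u.$$
Then $u_\sigma=A^*w_\sigma$ with $\|w_\sigma\|^2=J(\sigma)$. Moreover,
$$\|u-u_\sigma\|=\tau(\sigma),\qquad\|A(u-u_\sigma)\|\le\sigma\tau(\sigma).$$
For small $\sigma$ we have $u_\sigma\in V$, and $J(\sigma)$ is bounded away from zero.

If $\tau=\tau(\sigma)>0$, take $y=Au$ and $\delta=2\sigma\tau$. Apply (5.3) to $u$ with the operator $B$, and to $u_\sigma$ with $B_0=I$. For small $\sigma$ this gives
$$\tau\le C\Big(\sqrt{\sigma\tau}\,\big(\|w\|^{1/2}+J(\sigma)^{1/4}\big)+\sigma\tau\Big).$$
We absorb the last term and use the lower bound for $J$. Thus there are $\sigma_0,C_1>0$ such that
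$$\tau(\sigma)^2\le C_1\sigma^2J(\sigma),\qquad0<\sigma\le\sigma_0.\tag{5.4}$$
This also holds when $\tau(\sigma)=0$. (Inequalities of this type appear as regularity assumptions in the theory of heuristic rules [16].)

By Fubini's theorem,
$$G(\sigma):=\tau(\sigma)^2+\sigma^2J(\sigma)=\int\min\{1,\sigma^2/\lambda^2\}\,d\nu(\lambda)=\int_0^\sigma2\rho J(\rho)\,d\rho.$$
So (5.4) implies $\sigma G'(\sigma)\ge qG(\sigma)$ almost everywhere on $(0,\sigma_0]$, where $q=2/(1+C_1)$. Hence $\sigma^{-q}G(\sigma)$ is nondecreasing there, and $\tau(\sigma)^2\le C\sigma^q$. It follows that $\int\lambda^{-4\mu}d\nu<\infty$ for $0<\mu<q/4$. Thus $u\in\mathcal H$.

The set $V\cap U_B$ is nonempty and relatively open in $U_B$, so it spans $U_B$. Therefore $U_B\subset\mathcal H$, and the closed sets $R_{B^*B}^{-1}(\mathcal H_j)$ cover $Y$. By Baire's theorem one of them has an interior point. Being convex and symmetric, it contains a ball around $0$. This proves that $U_B\subset\mathcal R((A^*A)^{1/j})$.

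Finally, for bounded operators, $\mathcal R(T_1)\subset\mathcal R(T_2)$ holds if and only if $\|T_1^*x\|\le C\|T_2^*x\|$ for some $C$ and all $x$ [7]. This gives the equivalence with (5.2). ∎

### 5.2. Severely ill-posed problems

Let $X=L^2(\Omega)$ as in Section 4. We call $A$ *Hölder stable* if there are an integer $k\ge0$ and constants $\vartheta\in(0,1]$ and $C$ such that
$$\|x\|\le C\|Ax\|^\vartheta\|x\|_k^{1-\vartheta}\qquad\text{for all }x\in C^\infty(\overline\Omega).$$
A compact operator whose singular values decay faster than any power is not Hölder stable. Indeed, on the span of $n$ disjointly supported copies of a bump function of width about $n^{-1/d}$ we have $\|x\|_k\le Cn^{k/d}\|x\|$. Hölder stability would therefore bound the $n$-th singular value from below by a power of $n$.

**Corollary 5.3.** *Suppose that $A$ is not Hölder stable. Then for all strictly positive weights $b$ outside a meagre subset of $C^\infty(\overline\Omega)$ the following holds. If the penalizing operators include $I$ and $Bx=\nabla(x/b)$ on $H^1(\Omega)$, then every method compensates only on a meagre subset of $L^2(\Omega)$.*

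*Proof.* The operator $B$ is elliptic of order one. Since $Bb=0$, we have $b\in U_B$. By Theorem 5.2 it suffices to show that $\mathcal H\cap C^\infty(\overline\Omega)$ is meagre in $C^\infty(\overline\Omega)$.

Otherwise, one of the closed, convex and symmetric sets $\mathcal H_j\cap C^\infty(\overline\Omega)$ contains a neighbourhood of $0$. Then, for some $k$, every smooth $x$ has the form $(A^*A)^{1/j}v$ with $\|v\|\le C\|x\|_k$. The interpolation inequality
$$\|x\|\le\|Ax\|^{2/(j+2)}\|v\|^{j/(j+2)}$$
shows that $A$ is Hölder stable, a contradiction. ∎

The weight $b$ can be arbitrarily close to $1$. For such problems, the positive result of Remark 3.3 is thus unstable under small smooth perturbations of the penalty. Under Assumption A3, by contrast, every positive smooth weight is covered by Theorem 4.1.

**Example 5.4.** The loss can be large even for the unweighted derivative. Consider the backward heat equation in $L^2(0,\pi)$, where $A\sin n\xi=e^{-n^2}\sin n\xi$, and let $B=d/d\xi$ on $H^1(0,\pi)$. The constant $1$ lies in $U_B$ but not in $\mathcal H$.

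Let $x_N$ be the $N$-th partial sum of its sine series, and let $\delta=\sqrt\pi\,e^{-(N+1)^2}$. Then
$$\|A(1-x_N)\|\le\delta,\qquad\|1-x_N\|\ge cN^{-1/2},$$
and $x_N=A^*w$ with $\|w\|\le\sqrt\pi\,e^{N^2}$. By Lemma 5.1, the best single penalty recovers both $1$ and $x_N$ with an error of order at most $\exp(-\sqrt{\log(1/\delta)})$. Yet every method has a worst-case error of at least $c\,(\log(1/\delta))^{-1/4}$ at one of them.

### 5.3. Shaw's equation

Let $\Omega=(-\pi/2,\pi/2)$, and let $A$ be the self-adjoint integral operator in $L^2(\Omega)$ with kernel
$$k(s,t)=(\cos s+\cos t)^2\,\varphi(\sin s+\sin t),\qquad\varphi(p)=\Big(\frac{\sin\pi p}{\pi p}\Big)^2.$$
Its discretization is the test problem *shaw* of [13], for which the first derivative was found in [18] to be an unsuitable penalty.

**Theorem 5.5.** *The operator $A$ is injective. If the penalizing operators include $I$ and $B=d/dt$ on $H^1(\Omega)$, then every method compensates only on a meagre subset of $L^2(\Omega)$.*

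*Proof.* (i) *Injectivity.* With $p=\sin s$ we have
$$Ax(s)=(1-p^2)F_0(p)+2\sqrt{1-p^2}\,F_1(p)+F_2(p),$$
where the functions $F_j(p)=\int_\Omega\varphi(p+\sin t)\cos^jt\;x(t)\,dt$ are entire. If $Ax=0$, then $4(1-p^2)F_1^2$ is the square of an entire function. Comparing the orders of the zeros at $p=1$ gives $F_1\equiv0$.

Now $F_1(p)=\int_{-1}^1\varphi(p+q)\,x(\arcsin q)\,dq$. The Fourier transform of $\varphi\in L^1(\mathbb R)$ does not vanish near $0$. Hence the Fourier transform of the compactly supported integrable function $x(\arcsin q)$ vanishes near $0$. Since this transform is entire, $x=0$.

(ii) *Every $u\in\mathcal H$ extends to a $2\pi$-periodic entire function.* Let $u\in\mathcal R((A^*A)^\mu)$. Write $u=\sum_{j\ge0}u_j$, where $u_j$ is the spectral component of $u$ for $2^{-j-1}\|A\|<|A|\le2^{-j}\|A\|$. Then $\|u_j\|\le C2^{-2\mu j}$, and $u_j=A^*w_j$ with $\|w_j\|\le C2^j$. The kernel is entire and $2\pi$-periodic in each variable. So each $u_j$ is entire and $2\pi$-periodic, and $\sup_{|\zeta|\le R}|u_j(\zeta)|\le C_R2^j$ for every $R$.

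Fix $\rho\ge2$. Expansion in Legendre polynomials gives a number $L=L(\rho)>1$ such that
$$\sup_{|\zeta|\le\rho}|T(\zeta)|\le L^{n+1}\|T\|_{L^2(\Omega)}$$
for all polynomials $T$ of degree at most $n$. For $R\ge2\rho$, the Taylor polynomial of $u_j$ of degree $n$ differs from $u_j$ by at most $C_R2^j(\rho/R)^n$ on $|\zeta|\le\rho$. Therefore
$$\sup_{|\zeta|\le\rho}|u_j(\zeta)|\le C_{\rho,R}\,L^n\big(2^{-2\mu j}+2^j(\rho/R)^n\big).$$
Choose $\varepsilon>0$ with $L^\varepsilon<2^{2\mu}$, then $R$ with $2(L\rho/R)^\varepsilon<1$, and take $n=\lceil\varepsilon j\rceil$. The bound then decays geometrically in $j$. Hence $\sum_ju_j$ converges locally uniformly in $\mathbb C$, which proves (ii).

(iii) *Some $u\in U_B$ has no such extension.* Define
$$g_1(s)=\int_{-\pi/2}^{\pi/2}k(s,t)\,dt,$$
$$g_2(s)=\int_{\pi/2}^{3\pi/2}k(s,t)\,dt=\int_\Omega(\cos s-\cos t)^2\varphi(\sin s+\sin t)\,dt.$$
These continuous functions satisfy $g_1(\pi/2)=g_2(\pi/2)>0$ and $g_1(0)>g_2(0)$. They are therefore linearly independent in $L^2(\Omega)$. Choose $w$ with $\langle w,g_1\rangle=0$ and $\langle w,g_2\rangle\ne0$.

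Let $v$ be the entire extension of $A^*w$, and let $u$ be an entire function, real on the real axis, with $u'(t)=-\int_{-\pi/2}^tv$. Then $-u''=v$ and $u'(\pm\pi/2)=0$, so the restriction of $u$ to $\Omega$ lies in $U_B$. However,
$$u'(3\pi/2)=-\langle w,g_2\rangle\ne0=u'(-\pi/2).$$
Thus $u$ is not $2\pi$-periodic, and $u\notin\mathcal H$ by (ii). Theorem 5.2 completes the proof. ∎

**Remark 5.6.** Theorem 5.5 does not contradict the experiments of [18], which concern one solution, one discretization and two noise levels. It shows that the behaviour observed there cannot be guaranteed for the underlying equation by any choice of parameters, or by any other method. For Hölder stable operators that do not satisfy Assumption A3, we have not determined in general whether differential penalties admit compensation. By Theorem 2.2, the rule (2.5) realizes it whenever they do.
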